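\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib,hyperref,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Top-$k$ Generalized Eigenvectors and Canonical Correlation Analysis\\ at the Cost of One Sparse Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
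\maketitle

\begin{abstract}
We study the bit complexity of the top-$k$ generalized eigenvector problem and of canonical correlation analysis (CCA). Known iterative methods pay separately for each of the $k$ components, and pay polynomially for the condition number $\kappa$ and the inverse eigengap $1/\rho$. Direct methods avoid these factors but do not benefit from sparsity.

We give a randomized algorithm that, for inputs of dimension $d$ with $z$ nonzero entries and for every $k\le d^{0.65}$, solves both problems to error $\epsilon$ in $\Ot(dz)$ bit operations. The dependence on $\kappa$, $1/\rho$ and $1/\epsilon$ is polylogarithmic. Up to logarithmic factors, this equals the best known bound for solving a single sparse linear system \citep{kelner}. The same time suffices for any $d^{0.65}$ consecutive eigenvectors, or any $d^{0.82}$ consecutive eigenvalues, anywhere in the spectrum. When $z=O(d)$, all generalized eigenvalues can be found in $\Ot(d^{2.172})$ bit operations.

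The main tool is a linear system solver that handles $d^{0.65}$ right-hand sides in the time previously needed for one. It perturbs the matrix so that its cokernel is a cyclic group. It then perturbs each right-hand side so that the solution is a vector of short integers.
\end{abstract}

\section{Introduction}

Many tasks in statistics and scientific computing ask for the leading solutions of
\[
Av=\lambda Bv ,
\]
where $A,B\in\R^{d\times d}$ are symmetric and $B$ is positive definite. CCA is a central example. There $A$ holds the cross-covariance of two data sets, $B$ holds their individual covariances, and the leading eigenvectors are the most correlated pairs of features.

The textbook solution forms $B^{-1/2}AB^{-1/2}$, which is dense even if the input has only $z\ll d^2$ nonzero entries. \citet{ge} asked how far this step can be avoided. They found the top $k$ eigenvectors in time $\Ot(zk\sqrt{\kappa}/\rho)$, plus the cost of orthogonalization, where $\kappa$ is the condition number of $B$ and $\rho$ is the relative eigengap. \citet{allenzhu} improved this to $\Ot(zk\sqrt{\kappa/\rho})$. These bounds are strong when $k$, $\kappa$ and $1/\rho$ are all small. When the three grow polynomially with $d$, they can exceed the cost of the dense computation.

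Ge et al.\ also observed that finding even one generalized eigenvector is at least as hard as solving a linear system in $B$. For sparse systems with a large polynomial condition number, the best known bound is $\Ot(dz)$ bit operations \citep{kelner}. This suggests a target. \emph{Can polynomially many generalized eigenvectors be computed in the time of one linear system, with only polylogarithmic dependence on the conditioning and the gap?}

We show that they can. For every $k\le d^{0.65}$ we solve the top-$k$ generalized eigenvector problem and top-$k$ CCA in $\Ot(dz)$ bit operations. For $z=O(d)$ this is nearly quadratic time.

\subsection{Our Approach}

The projector onto the eigenvalues in an interval is well approximated by a combination of polylogarithmically many resolvents $(A-\zeta B)^{-1}$. Applying it to about $k$ random vectors leaves a small dense problem. The difficulty is therefore to solve $k$ systems with one sparse, badly conditioned matrix $F$ without paying a factor of $k$. A dense algorithm would factor $F$ and reuse the factors. We need a substitute for them that can be computed in $\Ot(dz)$ time.

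We begin with the idea of \citet{kelner}. A large multiple of $F$ is relatively close to an integer matrix $S\equiv I \pmod 2$. For such a matrix, each matrix-vector product reveals one more bit of $S^{-1}b$ in the $2$-adic sense. The solution is a vector of fractions with about $d$ bits, so about $d$ products determine it.

Now suppose that $S^{-1}b$ happened to be a vector of short \emph{integers}. Then logarithmically many products would determine it. We arrange this by changing $b$ slightly. That is, we look for a small vector $w$ that equals $b$ in the finite group $\Gc=\Z^d/S\Z^d$, and we solve $Sx=b-w$.

To find $w$, we first add a small random Hankel matrix to $S$. We prove that with constant probability $\Gc$ is then cyclic and generated by $e_1$. A single long solve, with right-hand side $e_1$, identifies $\Gc$ with the integers modulo $|\det S|$. The residuals of that solve are small representatives of $e_1,e_1/2,e_1/4,\ldots$ in $\Gc$. So $b$ is encoded by one long integer, and its binary digits say which residuals add up to $w$.

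Done directly, this takes about $d^2$ operations per vector, which would be no gain when $z=O(d)$. We instead keep only every $m$-th residual and recover the effect of the others with $m$ sparse products. For $m=\sqrt{d/k}$, all $k$ right-hand sides are then handled by two dense products with dimensions about $d$, $\sqrt{dk}$ and $\sqrt{dk}$. These take subquadratic time when $k\le d^{0.65}$.

Since $\Gc$ is cyclic, $S^{-1}$ also has rank one modulo integer matrices. This gives accurate traces of resolvents, and so exact eigenvalue counts. It also gives a cheaper method when only eigenvalues are needed.

\subsection{Previous Work}

Iterative algorithms with global guarantees for our problems were given by \citet{ge}, \citet{wang} and \citet{allenzhu}. Dense eigenproblems can be solved with polylogarithmic precision in $d^{\omega+o(1)}$ operations, where $\omega$ is the matrix multiplication exponent \citep{banks,shah,sobczyk}. It was recently shown that $\omega\le 9/4$ \citep{openai}.

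In exact arithmetic the conjugate gradient method stops after $d$ steps, but this fails at low precision \citep[see][]{musco}. \citet{peng} and \citet{nie} solved systems with $z=O(d)$ in about $d^{3-1/(\omega-1)}$ bit operations, which is now $d^{2.2}$. \citet{ghadiri} use that solver with many right-hand sides. The bit complexity of sparse systems is Problem~2.10 of \citet{amsel}. The closest work to ours is that of \citet{kelner}, who obtained $\Ot(dz)$ by applying the lifting of \citet{dixon} to a perturbed matrix. Our first step is his. Used once per right-hand side, his solver costs $\Ot(dzk)$.

Several other ingredients have known origins. The low rank of an integer inverse modulo integer matrices underlies the outer product adjoint formula of \citet{storjohann} and the solver of \citet{birmpilis}, both for dense matrices. \citet{eberly} control Smith forms by random perturbation. Our use of every $m$-th residual is an integer analogue of the baby-step giant-step method of \citet{brent} and of its transpose \citep{shoup}. Extracting eigenpairs from sketched resolvents follows \citet{sakurai}, \citet{polizzi} and \citet{beyn}. Separating eigenvalues by a random diagonal matrix goes back to \citet{minami}, and \citet{sobczyk} combine random perturbation with eigenvalue counting for dense pencils.

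What is new here is a perturbation that makes lifting trivial and the cokernel cyclic while keeping products fast, the batched rounding of right-hand sides, and the resulting running times.

\subsection{Our Results}

Below, $\Ot(\cdot)$ hides polynomials in the bit length of the entries and in the logarithms of $d$, $z$, $\kappa$, $1/\epsilon$ and the inverse gap.

\begin{theorem}[Informal version of Theorems~\ref{thm:topk} and~\ref{thm:cca}]
For $k=d^{\alpha}$, the top-$k$ generalized eigenvectors, and the top-$k$ canonical vectors, can be computed to error $\epsilon$ in
\[
\Ot\Big(dz+d^{\,(5+\alpha)^2/16+o(1)}\Big)
\]
bit operations. For $k\le d^{0.65}$ this is $\Ot(dz)$.
\end{theorem}

Table~\ref{tab:compare} compares this with earlier bounds. Our bound is polynomially below $d^{9/4}$ whenever $z\le d^{5/4-\Omega(1)}$ and $k\le d^{1-\Omega(1)}$.

\begin{table}[h!]
\caption{Runtime comparison for the top $k\le d^{0.65}$ eigenvectors. Logarithmic factors are omitted, as is orthogonalization in the first two rows. The third row is what one gets by using that solver inside a rational filter.}
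\label{tab:compare}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Method & Time & $z=\kappa=1/\rho=d,\ k=d^{0.65}$\\
\hline
GenELinK \citep{ge} & $zk\sqrt{\kappa}/\rho$ & $d^{3.15}$\\
LazyEV \citep{allenzhu} & $zk\sqrt{\kappa/\rho}$ & $d^{2.65}$\\
\citet{kelner}, once per vector & $dzk$ & $d^{2.65}$\\
Dense diagonalization & $d^{\omega+o(1)}$ & $d^{2.25+o(1)}$\\
\hline
This paper & $dz$ & $d^{2}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}[Informal version of Theorems~\ref{thm:topk} and~\ref{thm:all}]
Any $d^{0.82}$ consecutive generalized eigenvalues can be computed to error $\epsilon$ in $\Ot(dz)$ bit operations. If $z=O(d)$, all $d$ of them can be computed in $\Ot(d^{2.172})$ bit operations.
\end{theorem}

Both results rest on the following one.

\begin{theorem}[Informal version of Theorem~\ref{thm:solver}]
A linear system with $z$ nonzero entries can be solved for $d^{0.65}$ arbitrary right-hand sides in a total of $\Ot(dz)$ bit operations.
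\end{theorem}

The numerical exponents use the rectangular matrix multiplication bounds of \citet{uznanski}, but the phenomenon does not depend on them. With the earlier bounds of \citet{vxxz} the time is $\Ot(dz)$ for $k\le d^{0.51}$ eigenvectors. With Strassen's algorithm this holds for $k\le d^{0.1}$. With classical multiplication the time is $\Ot(dz+d^2k)$.

\subsection{Paper Overview}

Sections~\ref{sec:notation} and~\ref{sec:prob} fix the notation and the model. Section~\ref{sec:results} gives the solver and the eigenvector algorithm. Section~\ref{sec:cca} treats CCA, and Section~\ref{sec:all} treats the full spectrum. Appendix~\ref{app:tools} states the standard results we use, and Appendix~\ref{app:proofs} contains the main proofs.

\section{Notation}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $e_j$ for the standard basis vectors, and $\nnz(\cdot)$ for the number of nonzero entries. The \emph{centered residue} of a real number modulo $q$ is its representative in $[-q/2,q/2)$. Time always means bit operations.

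A single integer $L$, larger than a fixed constant, bounds all bit lengths and logarithms, and $\Ot(\cdot)$ hides factors $L^{O(1)}$. An \emph{$O(L)$-bit number} is an integer multiple of $2^{-O(L)}$ of magnitude at most $2^{O(L)}$.

For $1\le s\le d$, let $\MM(d,s)\ge ds$ be a nondecreasing function such that $\Ot(\MM(d,s))$ time suffices for two dense tasks on $O(L)$-bit numbers. The first is an exact matrix product whose three dimensions are $d,s,s$ in any order. The second is the diagonalization of an $s\times s$ Hermitian matrix as in Theorem~\ref{thm:dense}. We require the same when the dimensions are enlarged by factors $\Ot(1)$, which for products follows by splitting into blocks.

One valid choice is $\MM(d,s)=ds^{\omega_0-1}$, for any fixed $\omega_0>\omega$. Rectangular algorithms do better. Let $\omega(1,r,1)$ be the exponent of an $s\times s^r$ by $s^r\times s$ product. \citet[Corollary~1.2]{uznanski} proves $\omega(1,r,1)\le 1+r+\frac1{4r}$ for $r\ge1$. Setting $r=1/\alpha$, we may take\footnote{These exponents are symmetric in the three dimensions and are the same over $\mathbb{Q}$ and $\mathbb{C}$ \citep[Chapter~15]{bcs}. Recursive use of a fixed rational bilinear algorithm lengthens integers by $O(\log d)$ bits, so the bounds hold for bit operations. Diagonalization is covered because $9\alpha/4\le(1+\alpha/2)^2$ on $[0,1]$. The table of \citet{vxxz} and convexity give $\omega(1,1.32,1)<2.64$, which yields the range $k\le d^{0.51}$ quoted earlier.}
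\begin{equation}\label{eq:mm}
\MM(d,d^{\alpha})=d^{(1+\alpha/2)^2+o(1)}\qquad(0\le\alpha\le1).
\end{equation}
In particular $\MM(d,s)=O(d^2)$ for $s\le d^{0.828}$.

\section{Problem Statement}\label{sec:prob}

We access the input only through matrix-vector products.

\begin{definition}[Cost]
A matrix of $O(L)$-bit numbers has \emph{cost} $z$ if it and its transpose can be applied exactly to any $0/1$ vector in time $\Ot(z)$.
\end{definition}

A $d\times d$ matrix with at most $z\ge d$ nonzero entries has cost $z$. By treating one bit position at a time, a matrix of cost $z$ can be applied to a vector of $t$-bit integers in time $\Ot(tz)$.

We are given $L$ and symmetric $A,B\in\R^{d\times d}$ of cost $z\ge d\ge2$. Their entries are integer multiples of $2^{-L}$, and
\begin{equation}\label{eq:model}
\norm{A}\le1,\qquad 2^{-L}I\preceq B\preceq I,\qquad z\le 2^L,\qquad \epsilon\ge2^{-L}.
\end{equation}
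There is a basis $v_1,\ldots,v_d$ with $Av_i=\lambda_iBv_i$ and $v_i\trans Bv_j=\delta_{ij}$. As in \citet{ge}, we order it by $|\lambda_1|\ge\cdots\ge|\lambda_d|$ and put $V=[v_1,\ldots,v_k]$ and $\rho=1-|\lambda_{k+1}|/|\lambda_k|$. We write $\theta(W,V)$ for the largest principal angle between the column spaces of $W$ and $V$ in the inner product defined by $B$. The eigenvalues in signed order are $\lambda_{(1)}\ge\cdots\ge\lambda_{(d)}$.

\begin{definition}[Approximate eigenpairs]
A matrix $W\in\R^{d\times k}$ and numbers $\mu_1,\ldots,\mu_k$ are \emph{$\epsilon$-eigenpairs} if
\[
\norm{W\trans BW-I}\le\epsilon\qquad\text{and}\qquad\norm{AW-BW\diag(\mu_1,\ldots,\mu_k)}\le\epsilon .
\]
\end{definition}

This notion needs no gap. To bound $\theta(W,V)$ we also assume $\rho|\lambda_k|\ge2^{-L}$. After scaling and rounding a sparse input, all of these assumptions hold with $L=O(\log\frac{d\kappa\gamma}{\rho\epsilon})$, where $\gamma=|\lambda_1|/|\lambda_k|$.

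\section{Our Results}\label{sec:results}

We first describe the linear system solver, and then the eigenvector algorithm that calls it.

\subsection{Linear System Setting}

The solver is Algorithm~\ref{alg:solver}. For an integer matrix $S\equiv I\pmod2$ and an integer vector $r$, a \emph{halving step} computes
\[
h(r)=\tfrac12\big(r-S\,(r\bmod 2)\big),\qquad\text{where } r\bmod2\in\{0,1\}^d .
\]
The parameters $R=2^{O(L)}$, $N=(dL)^{O(1)}$, $m=\lceil\sqrt{d/k}\rceil$ and $s=\Ot(\sqrt{dk})$ are fixed in Appendix~\ref{app:solver}.

\begin{algorithm}[h!]
\caption{Many linear systems from one (ManyLin)}\label{alg:solver}
\begin{algorithmic}
\REQUIRE symmetric $F\in\Z^{d\times d}$, right-hand sides $Q\in\Z^{d\times k}$.
\ENSURE an approximation of $F^{-1}Q$.
\STATE Draw $\xi_0$ and $\xi_2,\ldots,\xi_{2d}$ independently and uniformly from $\{0,\ldots,N-1\}$. Let $H_{ij}=\xi_{i+j}$.
\STATE $S\leftarrow RF+2H+(2\xi_0+1)I$.
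\STATE Run $sm$ halving steps from $e_1$, and keep $r_i=h^{im}(e_1)$ for $0\le i\le s$.
\STATE Recover $\Delta=|\det S|$, $u=\Delta S^{-1}e_1$ and $a=u_1^{-1}\bmod\Delta$.
\FOR{all columns $b$ of $R^2Q$ together}
\STATE $c\leftarrow a\,u\trans b\bmod\Delta$. \hfill\{Lemma~\ref{lem:encode}\}
\STATE Find a small $w\in ce_1+S\Z^d$. \hfill\{Lemma~\ref{lem:decode}\}
\STATE Find the integer solution $x$ of $Sx=b-w$ by $O(L)$ halving steps.
\ENDFOR
\STATE \textbf{Return} the vectors $x/R$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
Let $F\in\Z^{d\times d}$ be symmetric, invertible and of cost $z\ge d$, with $z,\norm F,\norm{F^{-1}}\le2^L$. Let $k\le d$, and let $C\in\Z^{d\times d}$ and $P,Q\in\Z^{d\times k}$ have norm at most $2^L$. Each of the following can be computed with entrywise error $2^{-L}$, with probability at least $1-2^{-L}$:
\begin{enumerate}
\item[(a)] $\tr(CF^{-1})$ in time $\Ot(dz)$, if $C$ has cost $z$;
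\item[(b)] $P\trans F^{-1}Q$ in time $\Ot(dz+\MM(d,k))$, if $P$ and $Q$ have cost $z$;
\item[(c)] $F^{-1}Q$ in time $\Ot(dz+\MM(d,\sqrt{dk}))$, for arbitrary $Q$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item $F$ need not be definite. A nonsymmetric $F$ is handled through $\left(\begin{smallmatrix}0&F\\F\trans&0\end{smallmatrix}\right)$.
\item By rescaling and enlarging $L$ by a constant factor, the theorem applies to matrices of $O(L)$-bit numbers with $\norm{F^{-1}}\le 2^{O(L)}$. The error and the failure probability can then be made $2^{-cL}$ for any constant $c$.
\end{itemize}

\subsection{Top-$k$ Setting}

Algorithm~\ref{alg:eig} computes the eigenpairs in any window of $k$ consecutive indices in signed order. For the top $k$ in absolute value, we run it on the two extreme windows with the same $\tilde A$. Among the indices in their union we keep the $k$ with the largest $|\mu_i|$.

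\begin{algorithm}[h!]
\caption{Generalized eigenvectors in a window (WindowLin)}\label{alg:eig}
\begin{algorithmic}
\REQUIRE $A$, $B$, a window $J=\{j+1,\ldots,j+k\}\subseteq\{1,\ldots,d\}$.
\ENSURE approximate eigenpairs for $\lambda_{(j+1)},\ldots,\lambda_{(j+k)}$.
\STATE $\tilde A\leftarrow A+D$ for a small random diagonal matrix $D$.
\STATE Let $V_J,\Lambda_J$ denote the (unknown) eigenpairs of $(\tilde A,B)$ in the window.
\STATE Find an interval containing exactly these eigenvalues, by bisection. \hfill\{Theorem~\ref{thm:solver}(a)\}
\STATE Draw a subsampled randomized Hadamard matrix $\Omega$ with $\Ot(k)$ columns.
\STATE Approximate $G_0=\Omega\trans V_JV_J\trans\Omega$ and $G_1=\Omega\trans V_J\Lambda_JV_J\trans\Omega$. \hfill\{Theorem~\ref{thm:solver}(b)\}
\STATE Find $C$ with $k$ columns and $C^*G_0C\approx I$. Diagonalize $C^*G_1C\approx U\diag(\mu)U^*$.
\STATE Approximate $Y=V_JV_J\trans\Omega$. \hfill\{Theorem~\ref{thm:solver}(c)\}
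\STATE \textbf{Return} $\mu$ and $W=YCU$, with each column rotated to be real.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:topk}
Assume \eqref{eq:model} and let $1\le k\le d$. In time
\[
\Ot\big(dz+\MM(d,\sqrt{dk})\big)
\]
and with probability at least $1-2^{-L}$, we can compute $\epsilon$-eigenpairs $W,\mu$ with either of the following guarantees.
\begin{enumerate}
\item[(a)] \emph{Any window.} For a given $0\le j\le d-k$, we have $|\mu_i-\lambda_{(j+i)}|\le\epsilon$ for all $i\le k$.
\item[(b)] \emph{Top $k$.} We have $\big||\mu_i|-|\lambda_i|\big|\le\epsilon$ for all $i\le k$. If $k<d$ and $\rho|\lambda_k|\ge2^{-L}$, then also $\sin\theta(W,V)\le\epsilon$.
\end{enumerate}
The numbers $\mu_i$ alone can be computed in time $\Ot(dz+\MM(d,k))$.
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item By \eqref{eq:mm}, the time is $\Ot(dz)$ for $k\le d^{0.65}$ eigenvectors and for $k\le d^{0.82}$ eigenvalues. The limiting exponents are $4\sqrt2-5$ and $2\sqrt2-2$.
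\item The top eigenvector of the pair $(bb\trans,B)$ is proportional to $B^{-1}b$ \citep[Section~6]{ge}. Hence a polynomial improvement on $\Ot(dz)$, even for $k=1$, would improve the best known bound for sparse positive definite systems.
\end{itemize}

\section{Application to CCA}\label{sec:cca}

Let $X\in\R^{n\times d_1}$ and $Y\in\R^{n\times d_2}$ be data matrices. Put $d=d_1+d_2$ and $z=\nnz(X)+\nnz(Y)$. We scale the data so that $\norm X,\norm Y\le1$, and write $S_{xx}=X\trans X$, $S_{yy}=Y\trans Y$ and $S_{xy}=X\trans Y$.

In this section $\lambda_1\ge\lambda_2\ge\cdots$ are the canonical correlations. They are the singular values of $S_{xx}^{-1/2}S_{xy}S_{yy}^{-1/2}$, padded with zeros. Let $\Phi$ and $\Psi$ hold the top $k$ pairs of canonical vectors, so that $\Phi\trans S_{xx}\Phi=\Psi\trans S_{yy}\Psi=I$ and $\Phi\trans S_{xy}\Psi=\Lambda:=\diag(\lambda_1,\ldots,\lambda_k)$. We apply Theorem~\ref{thm:topk}(a) with $j=0$ to the usual pair
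\begin{equation}\label{eq:cca}
A=\begin{pmatrix}0&S_{xy}\\S_{xy}\trans&0\end{pmatrix},\qquad B=\begin{pmatrix}S_{xx}&0\\0&S_{yy}\end{pmatrix},
\end{equation}
and return the two blocks $W_x,W_y$ of $\sqrt2\,W$.

\begin{theorem}\label{thm:cca}
Suppose the entries of $X$ and $Y$ are integer multiples of $2^{-L}$, that $S_{xx},S_{yy}\succeq2^{-L}I$, and that $n,z,1/\epsilon,1/\lambda_k\le2^L$. In time $\Ot(dz+\MM(d,\sqrt{dk}))$ and with probability at least $1-2^{-L}$, we can compute $W_x,W_y$ with
\[
\norm{W_x\trans S_{xx}W_x-I}\le\epsilon,\qquad\norm{W_y\trans S_{yy}W_y-I}\le\epsilon,\qquad\norm{W_x\trans S_{xy}W_y-\Lambda}\le\epsilon .
\]
If $\lambda_k-\lambda_{k+1}\ge2^{-L}$, then also $\sin\theta(W_x,\Phi)\le\epsilon$ and $\sin\theta(W_y,\Psi)\le\epsilon$, in the inner products of $S_{xx}$ and $S_{yy}$.
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item The covariance matrices are never formed and may be dense. They have cost $z$ because they can be applied through $X$ and $Y$.
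\item The first guarantee needs no gap, and it gives each canonical correlation separately.
\end{itemize}

\section{Application to the Full Spectrum}\label{sec:all}

Since windows can be placed anywhere, we can cover the spectrum with them.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:model} and let $z=O(d^{\nu})$ with $1\le\nu\le5/4$. With probability at least $1-2^{-L}$, all $d$ generalized eigenvalues can be computed to error $\epsilon$ in time
\[
\Ot\Big(d^{\,2+(\sqrt{1+\nu}-1)^2+o(1)}\Big).
\]
For $\nu=1$ the exponent is $5-2\sqrt2<2.172$. It is below $9/4$ for every $\nu<5/4$.
\end{theorem}

\begin{proof}
Let $\alpha=2(\sqrt{1+\nu}-1)\le1$, and cover $\{1,\ldots,d\}$ by $O(d^{1-\alpha})$ windows of size at most $d^\alpha$. Apply the last statement of Theorem~\ref{thm:topk} to each window, with $2L$ in place of $L$ to allow a union bound. By \eqref{eq:mm}, each takes time $\Ot(d^{1+\nu+o(1)})$. Finally, $2+\nu-\alpha=2+(\sqrt{1+\nu}-1)^2$.
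\end{proof}

Through \eqref{eq:cca}, the same bound holds for computing all canonical correlations.

\section{Conclusion}

For up to $d^{0.65}$ components, generalized eigenvectors and CCA can be computed within logarithmic factors of the best known time for one sparse linear system. No polynomial dependence on the condition number or the gap remains. The result is asymptotic. We have not optimized the powers of $L$, and we make no claim about practical speed.

We do not know whether all $d$ eigenvalues, or all $d$ eigenvectors, can be computed in $\Ot(dz)$ time. Our method needs a fresh long solve for every shift, and sharing that work between shifts appears to require a new idea.

\newpage
\appendix

\section{Standard Tools}\label{app:tools}

Multiplication, division and modular inversion of $T$-bit integers take $T(\log T)^{O(1)}$ time. So does rational reconstruction \citep{wangpan}. It recovers a reduced fraction with odd denominator from its residue modulo $2^T$, provided that its numerator and denominator have magnitude at most $K$ and $2K^2<2^T$. Applying a Hankel matrix is a convolution, which reduces to integer multiplication. Hence a $d\times d$ Hankel matrix of $O(L)$-bit numbers has cost $d$.

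\begin{theorem}[{\citealp[Theorem~4.2]{shah}}]\label{thm:dense}
Fix $\omega_0>\omega$. Given an $s\times s$ Hermitian matrix $G$ and $\delta>0$, a randomized algorithm computes, with at least constant probability, a square matrix $U$ and a real diagonal matrix $\Theta$ with $\norm{U^*U-I}\le\delta$ and $\norm{G-U\Theta U^*}\le\delta\norm G$. It uses $s^{\omega_0}\log^{O(1)}(s/\delta)$ operations at $O(\log(s/\delta))$ bits of precision.
\end{theorem}

The output can be checked in the Frobenius norm by matrix multiplication. So after dividing $\delta$ by $s$, we can make the failure probability $2^{-cL}$ with $O(L)$ repetitions.

\begin{theorem}[Matrix Chernoff bound, \citealp{tropp12}]\label{thm:chernoff}
Let $y_1,\ldots,y_t\in\R^k$ be independent, with $\mathbb{E}\,y_iy_i\trans=I$ and $\norm{y_i}^2\le K$. Then $\sum_iy_iy_i\trans\succeq\frac t2I$ except with probability at most $ke^{-t/(8K)}$.
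\end{theorem}

\section{Proofs of Main Theorems}\label{app:proofs}

\subsection{Linear System Setting}\label{app:solver}

In this subsection $S$ is a symmetric integer matrix with $S\equiv I\pmod 2$. Then $\Delta=|\det S|$ is odd. The group $\Gc=\Z^d/S\Z^d$ has order $\Delta$, so multiplication by $2$ is invertible on it. Let $\beta=\max_i\sum_j|S_{ij}|\ge1$. For $r\in\Z^d$ define
\[
x_t(r)=\sum_{j=0}^{t-1}2^j\,\big(h^j(r)\bmod2\big)\ \in\ \{0,\ldots,2^t-1\}^d .
\]
The first lemma is Dixon's lifting, in the special case used by Kelner.

\begin{lemma}[Halving]\label{lem:halve}
For $r\in\Z^d$, the vector $h(r)$ is integral, $2h(r)=r$ in $\Gc$, and $\norm{h(r)}_\infty\le(\norm r_\infty+\beta)/2$. For every $t\ge 0$,
\begin{equation}\label{eq:lift}
r=S\,x_t(r)+2^t\,h^t(r).
\end{equation}
\end{lemma}

\begin{proof}
We have $S(r\bmod2)\equiv r\pmod2$, so $h(r)$ is integral. The next two claims follow from $2h(r)=r-S(r\bmod2)$. The same identity gives \eqref{eq:lift} by induction on $t$.
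\end{proof}

We next show that the perturbation in Algorithm~\ref{alg:solver} makes $\Gc$ cyclic. Its size is only polylogarithmic in the size of the entries of the matrix being perturbed.

\begin{lemma}[Cyclic cokernel]\label{lem:cyclic}
There is an absolute constant $c$ with the following property. Let $M\in\Z^{d\times d}$ be symmetric with entries of magnitude at most $2^\ell$, where $\ell\ge1$, and let $N\ge(cd\ell)^{12}$. Draw $\xi_0$ and $H$ as in Algorithm~\ref{alg:solver}, and put $S=2(M+H)+(2\xi_0+1)I$. Then $e_1$ generates $\Gc$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
If $e_1$ does not generate $\Gc$, then $\Gc/\langle e_1\rangle$ maps onto $\Z/q\Z$ for some odd prime $q$. This means that some nonzero $y\in\mathbb{F}_q^d$ satisfies $y_1=0$ and $Sy=0$. Call an odd prime \emph{bad} if such a $y$ exists. Let $N_0=N^{1/3}$.

\emph{Primes $q\le N_0$.} Suppose first that $\xi_2,\ldots,\xi_{2d}$ are exactly uniform modulo $q$. Fix $y\ne0$, and let $j$ be its last nonzero coordinate. Then $(Hy)_i$ contains $\xi_{i+j}$ with a nonzero coefficient, and no earlier coordinate of $Hy$ contains this variable. So $Hy$ is uniform in $\mathbb{F}_q^d$, and $\Pr[Sy=0]=q^{-d}$. There are fewer than $q^{d-1}/(q-1)$ lines with $y_1=0$. Thus $q$ is bad with probability at most $1/(q(q-1))$.

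The true distribution modulo $q$ is within $2dq/N$ of uniform in total variation. Summing over all odd integers $3\le q\le N_0$, the probability of a small bad prime is at most
\[
\Big(\frac12-\frac13\Big)+\Big(\frac14-\frac15\Big)+\cdots+\frac{2dN_0^2}{N}\ \le\ 1-\ln2+\frac{2d}{N_0}.
\]

\emph{Primes $q>N_0$.} Let $M'=M+H$ and $K=\det[e_1,M'e_1,\ldots,(M')^{d-1}e_1]$. Note that $K$ does not depend on $\xi_0$. If $q$ is bad, then modulo $q$ the vector $y$ is an eigenvector of the symmetric matrix $M'$ with $y\trans e_1=0$. So $y\trans(M')^je_1=0$ for all $j$. Therefore a bad prime divides both $K$ and $\det S$.

As a polynomial in $\xi_2,\ldots,\xi_{2d}$, $K$ has degree at most $\binom d2$. Its homogeneous part of that degree is $\det[e_1,He_1,\ldots,H^{d-1}e_1]$. To see that this part is nonzero, set $\xi_{d+1}=\xi_{d+2}=1$ and all other variables to zero. In the coordinate order $1,d,2,d-1,\ldots$, the matrix $H$ is then tridiagonal with off-diagonal entries $1$, so the determinant is $\pm1$. By the Schwartz--Zippel lemma, $\Pr[K=0]\le d^2/N$.

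Fix $H$ with $K\ne0$. Since $\norm{M'}\le d2^\ell N$, Hadamard's inequality shows that $K$ has at most $d^2\log_2(d2^\ell N)$ prime factors. Let $q>N_0$ be one of them. The polynomial $\xi_0\mapsto\det S$ has degree $d$ and leading coefficient $2^d$, so it has at most $d$ roots modulo $q$. Hence $q$ divides $\det S$ with probability at most $d(1/q+1/N)\le2d/N_0$.

The total failure probability is therefore at most
\[
1-\ln2+\frac{2d}{N_0}+\frac{d^2}{N}+\frac{2d^3\log_2(d2^\ell N)}{N_0}.
\]
Here $1-\ln2<0.31$. As $N_0\ge(cd\ell)^4$, the other terms add up to less than $0.02$ when $c$ is large.
\end{proof}

\begin{lemma}[Rank one modulo integers]\label{lem:rankone}
Suppose $e_1$ generates $\Gc$, and let $u=\Delta S^{-1}e_1\in\Z^d$. Then $u_1$ has an inverse $a$ modulo $\Delta$. Every $b\in\Z^d$ equals $(a\,u\trans b)\,e_1$ in $\Gc$, and
\begin{equation}\label{eq:rankone}
S^{-1}-\frac{a}{\Delta}\,uu\trans\in\Z^{d\times d}.
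\end{equation}
\end{lemma}

\begin{proof}
Write $b=ce_1+Sx$ with $c\in\Z$ and $x\in\Z^d$. By symmetry $u\trans S=\Delta e_1\trans$, so $u\trans b\equiv cu_1\pmod\Delta$.

Suppose a prime $q$ divides both $u_1$ and $\Delta$. Taking $b=e_j$ shows that $q$ divides every $u_j$. Then $(\Delta/q)e_1=S(u/q)$ vanishes in $\Gc$. This is impossible because $e_1$ has order $\Delta$. So $a$ exists, and $c\equiv a\,u\trans b\pmod\Delta$.

Finally $S^{-1}b=cu/\Delta+x$. Applying this to each $b=e_j$ gives \eqref{eq:rankone}.
\end{proof}

\paragraph{The long solve.} For the next two lemmas, assume that $e_1$ generates $\Gc$, that $S$ has cost $z$, and that $\beta\le2^{O(L)}$. Fix an integer $p=O(L)$. Right-hand sides will satisfy $\norm b_1\le2^p$. Let $m=\lceil\sqrt{d/k}\rceil$, and let $s$ be the least integer for which $T=sm$ satisfies $2^T>2^{p+2}\beta^{2d}$. Then
\[
T=O(dL),\qquad s=O(L\sqrt{dk}),\qquad km\le2\sqrt{dk}.
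\]
We run $T$ halving steps from $e_1$ and store $r_i=h^{im}(e_1)$ for $0\le i\le s$. By Lemma~\ref{lem:halve}, every iterate has entries of magnitude at most $\beta$. So this takes time $\Ot(dz)$.

Multiplying \eqref{eq:lift} by the integer matrix $\Delta S^{-1}$ gives
\begin{equation}\label{eq:u}
u\equiv\Delta\,x_T(e_1)\pmod{2^T}.
\end{equation}
By Hadamard's inequality, $\Delta$ and $\norm u_\infty$ are at most $\beta^d$. By Lemma~\ref{lem:rankone}, the fraction $u_1/\Delta$ is reduced. Rational reconstruction from the first coordinate of $x_T(e_1)$ therefore gives $\Delta$. Centered residues in \eqref{eq:u} then give $u$, and one modular inversion gives $a$. These steps take time $\Ot(d^2)$.

\begin{lemma}[Encoding]\label{lem:encode}
Given $k$ vectors $b\in\Z^d$ with $\norm b_1\le2^p$, the $k$ integers $u\trans b$ can be computed in time $\Ot(z\sqrt{dk}+\MM(d,\sqrt{dk}))$.
\end{lemma}

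\begin{proof}
We have $|u\trans b|\le2^p\beta^d<2^{T-1}$. So by \eqref{eq:u} it suffices to compute
\[
b\trans x_T(e_1)=\sum_{i=0}^{s-1}2^{im}\,b\trans x_m(r_i).
\]
Let $m'=m+p+1$. Since $|b\trans x_m(r_i)|<2^{m'-1}$, this number is determined by its residue modulo $2^{m'}$. Equation~\eqref{eq:lift} gives $b\equiv Sx_{m'}(b)\pmod{2^{m'}}$ and $Sx_m(r_i)=r_i-2^mr_{i+1}$. Because $S$ is symmetric,
\[
b\trans x_m(r_i)\ \equiv\ x_{m'}(b)\trans\big(r_i-2^mr_{i+1}\big)\pmod{2^{m'}} .
\]
We therefore need only the inner products of $r_0,\ldots,r_s$ with the $0/1$ vectors $h^t(b)\bmod2$ for $t<m'$.

Over all $b$ there are $km'=\Ot(\sqrt{dk})$ such vectors, and each takes one halving step to produce. The inner products form one $(s+1)\times d$ by $d\times km'$ product. Assembling $u\trans b$ from them takes time $\Ot(sm')=\Ot(d)$ for each $b$.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
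Given $k$ residues $c$ modulo $\Delta$, we can compute for each a vector $w\in\Z^d$ with $w=ce_1$ in $\Gc$ and $\norm w_\infty\le(2s+1)\beta$. The total time is $\Ot(z\sqrt{dk}+\MM(d,\sqrt{dk}))$.
\end{lemma}

\begin{proof}
Since $\Delta<2^T$, we can write $(2^{T-1}c\bmod\Delta)=\sum_{j=0}^{T-1}y_j2^{T-1-j}$ with $y_j\in\{0,1\}$. In $\Gc$ we have $r_i=2^{-im}e_1$, and so
\[
ce_1=\sum_{j=0}^{T-1}y_j2^{-j}e_1=\sum_{t=0}^{m-1}2^{-t}g_t,\qquad\text{where } g_t=\sum_{i=0}^{s-1}y_{im+t}\,r_i\in\Z^d .
\]
The vectors $g_t$ for all $k$ residues form one $d\times s$ by $s\times km$ product. They satisfy $\norm{g_t}_\infty\le s\beta$.

Start from $w=0$, and for $t=m-1,\ldots,0$ replace $w$ by $g_t+h(w)$. By Lemma~\ref{lem:halve}, the final $w$ equals $\sum_t2^{-t}g_t$ in $\Gc$. The bound $\norm w_\infty\le(2s+1)\beta$ is preserved at every step, because $s\beta+((2s+1)\beta+\beta)/2=(2s+1)\beta$. In total we use $km$ halving steps.
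\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Let $R=2^{c_0L}$ for a large integer constant $c_0$. Apply Lemma~\ref{lem:cyclic} with $M=(R/2)F$, with $\ell=(c_0+1)L$, and with $N$ the least admissible power of two. Then $S=RF+E$, where $\norm E\le4dN\le\sqrt R$ once $c_0$ is large. It follows that
\begin{equation}\label{eq:pert}
\norm{RS^{-1}-F^{-1}}\le\frac{2^{2L+1}}{\sqrt R}\le2^{-5L},\qquad\norm{S^{-1}}\le\frac{2^{L+1}}R,\qquad\beta\le\sqrt d\,2^{L+1}R .
\end{equation}
So replacing $F^{-1}$ by $RS^{-1}$ changes each requested quantity by at most $2^{-3L}$.

The matrix $S$ has cost $z$. Suppose that $e_1$ generates $\Gc$, and perform the long solve with $p=(2c_0+2)L$.

\emph{Part (a).} By \eqref{eq:rankone}, $\tr(CS^{-1})\equiv a\,u\trans Cu/\Delta\pmod1$. By \eqref{eq:pert}, the left side has magnitude below $1/4$. So it is the centered residue of the right side. The entries of $u$ have $\Ot(d)$ bits, so $u\trans Cu$ can be computed in time $\Ot(dz)$.

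\emph{Part (b).} Compute $P\trans u$ and $Q\trans u$ in time $\Ot(dz)$. Write $\big(a(P\trans u)_i\bmod\Delta\big)=\sum_{t<T}y_{it}2^t$ with $y_{it}\in\{0,1\}$. Let $f_{tj}$ be the fractional part of $2^t(Q\trans u)_j/\Delta$. By \eqref{eq:rankone},
\[
(P\trans S^{-1}Q)_{ij}\equiv\sum_{t<T}y_{it}f_{tj}\pmod1 .
\]
Choose $p'=O(L)$ with $T2^{-p'}\le2^{-2L}/R$. For each $j$, one division to $T+p'$ binary places gives the first $p'$ bits of every $f_{tj}$. One $k\times T$ by $T\times k$ product then gives all the sums with error at most $2^{-2L}/R$. The entries of $P\trans S^{-1}Q$ have magnitude below $1/4$, so centered residues recover them with the same error. We multiply the result by $R$.

\emph{Part (c).} For each column $q$ of $Q$ let $b=R^2q$, so that $\norm b_1\le2^p$. Lemmas~\ref{lem:rankone}, \ref{lem:encode} and~\ref{lem:decode} give a vector $w$ with $w=b$ in $\Gc$ and $\norm w_\infty\le(2s+1)\beta$. Hence $x=S^{-1}(b-w)$ is integral, and $\norm x\le2^{O(L)}$.

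Since $S$ is invertible modulo $2^t$, equation~\eqref{eq:lift} gives $x\equiv x_t(b-w)\pmod{2^t}$. So $t=O(L)$ halving steps and a centered residue give $x$ exactly. By \eqref{eq:pert},
\[
\norm{x/R-RS^{-1}q}=\frac{\norm{S^{-1}w}}R\le\frac{2^{2L+2}\,d\,(2s+1)}R\le2^{-2L},
\]
where the last step uses $s=O(c_0dL)$ and that $c_0$ is large. The time bound follows because $\sqrt{dk}\le d$.

\emph{Success probability.} In each part we stop the computation at its time bound, and return zero if it has not produced an output. By Lemma~\ref{lem:cyclic}, one run is correct with probability at least $2/3$. Among $O(L)$ independent runs, more than half are correct with probability at least $1-2^{-L}$. The entrywise median is then correct.
\end{proof}

\subsection{Top-$k$ Setting}

We need three lemmas of a standard kind, and include their proofs to fix the discrete versions that we use. The first is a form of Minami's estimate for pencils.

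\begin{lemma}[Separation]\label{lem:gap}
Assume \eqref{eq:model}, and let $g<\eta\le1$ be powers of two. Let $D$ be diagonal, with independent entries uniform on the multiples of $g$ in $[0,\eta)$. Except with probability $36\cdot2^Ld^6g/\eta^2$, the $d$ eigenvalues of $(A+D,B)$ are pairwise more than $g$ apart.
\end{lemma}

\begin{proof}
All eigenvalues lie in $[-2^{L+1},2^{L+1}]$. Suppose two of them are within $g$ of each other. Then both are within $g$ of some multiple $x$ of $g$ in this interval. There are at most $2^{L+3}/g$ such $x$.

Put $M=A+D-xB$. Since $B\preceq I$, we have $\norm{My}\le g\norm y$ on the span of the two eigenvectors. So $M$ has two orthonormal eigenvectors with eigenvalues in $[-g,g]$. Let them be the columns of $U$. By the Cauchy--Binet formula, some $P=[e_i,e_j]$ has $\det(P\trans U)^2\ge2/d^2$. As $\norm{P\trans U}\le1$, this gives $P\trans UU\trans P\succeq(2/d^2)I$. The matrix $G=P\trans(M-\ii gI)^{-1}P$ therefore satisfies
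\[
\im G=g\,P\trans(M^2+g^2I)^{-1}P\succeq\frac1{2g}P\trans UU\trans P\succeq\frac1{gd^2}I .
\]
Hence $\norm{G^{-1}}\le gd^2$.

Now fix $x$, $i$ and $j$. By the Schur complement formula, $G^{-1}$ is $\diag(D_{ii},D_{jj})$ plus a matrix that does not depend on these two entries. Given the other entries, the bound $\norm{G^{-1}}\le gd^2$ leaves at most $3d^2$ values for each of the two. A union bound gives failure probability at most $(2^{L+3}/g)(d^2/2)(3d^2g/\eta)^2$.
\end{proof}

The second is the sinc quadrature for the sign function \citep[see][]{stenger}.

\begin{lemma}[Filter]\label{lem:sign}
For every large integer $p$ we can compute, in time $p^{O(1)}$, a list of $O(p^2)$ pairs of positive $O(p)$-bit numbers $a_j,y_j$ such that
\[
f(\tau)=\sum_j\frac{a_j\tau}{\tau^2+y_j^2}=\re\sum_j\frac{a_j}{\tau-\ii y_j}
\]
satisfies $|f(\tau)-\sgn\tau|\le2^{-p}$ for all real $\tau$ with $2^{-p}\le|\tau|\le2^p$.
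\end{lemma}

\begin{proof}
Since $f$ is odd, assume $\tau>0$. Take $y_j=e^{j/p}$ and $a_j=2y_j/(\pi p)$. The $j$-th term is then $\frac1{\pi p}\sech(j/p-\ln\tau)$. The Fourier transform of $\sech$ is $\xi\mapsto\pi\sech(\pi\xi/2)$. So by Poisson summation, the sum over all $j\in\Z$ differs from $1$ by at most $2\sum_{t\ge1}\sech(\pi^2pt)=O(e^{-\pi^2p})$.

Because $|\ln\tau|\le p$, the terms with $|j|>2p^2$ contribute $O(e^{-p})$, and we drop them. The remaining terms have derivatives $2^{O(p)}$ in $a_j$ and $y_j$. So these numbers may be rounded to $O(p)$ bits.
\end{proof}

The third follows \citet{tropp11}. Let $d'$ be the power of two in $[d,2d)$. Take the first $d$ rows of the $d'\times d'$ Walsh--Hadamard matrix with entries $\pm1$, and multiply the rows by independent random signs. Form $\Omega\in\{\pm1\}^{d\times k'}$ from $k'$ columns of the result, chosen uniformly and independently. By the fast Hadamard transform, $\Omega$ has cost $d+k'$.

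\begin{lemma}[Sketch]\label{lem:sketch}
There is $k'=O(kL^2)$ such that, for any fixed $U\in\R^{d\times k}$ with $U\trans U\succeq I$, we have $U\trans\Omega\Omega\trans U\succeq I$ except with probability $2^{-2L}$.
\end{lemma}

\begin{proof}
By the polar decomposition we may assume $U\trans U=I$. Consider the $d'$ vectors obtained by applying $U\trans$ to the signed Hadamard columns. Each of their coordinates is a Rademacher sum of variance one. By Hoeffding's inequality and a union bound, all coordinates are $O(\sqrt L)$ except with probability $2^{-3L}$.

Fix such signs. A uniformly chosen vector $y$ among the $d'$ has $\norm y^2=O(kL)$. It also has $\mathbb{E}\,yy\trans=I$, because the Hadamard rows are orthogonal. Theorem~\ref{thm:chernoff} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Set $\eta=2^{-c_1L}$, $g=2^{-c_2L}$, $\delta=2^{-c_3L}$ and $p=c_4L$. Each integer constant is chosen large in terms of the earlier ones. In error bounds of the form $2^{O(L)}\delta$ or $2^{O(L)}\eta$, the implied constant does not depend on $c_1,\ldots,c_4$.

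\emph{Step 1: separating the spectrum.} Let $\tilde A=A+D$ as in Lemma~\ref{lem:gap}. Let $\tilde\lambda_1,\ldots,\tilde\lambda_d$ be the eigenvalues of $(\tilde A,B)$ in decreasing signed order, with $B$-orthonormal eigenvectors $\tilde v_i$. Except with probability $2^{-2L}$, they are more than $g$ apart. Weyl's inequality gives $|\tilde\lambda_i-\lambda_{(i)}|\le2^L\eta$.

Choose $x_0$ uniformly among the multiples of $g^2$ in $[0,g/2)$. Call the points of $x_0+(g/2)\Z$ in $[-2^{L+2},2^{L+2}]$ \emph{grid points}. For each eigenvalue, at most three of the $1/(2g)$ choices of $x_0$ put a grid point within $g^2$ of it. So except with probability $6dg$, every grid point is at least $g^2$ from every eigenvalue. There is a grid point between any two consecutive eigenvalues, and one beyond each end of the spectrum.

\emph{Step 2: resolvents.} For a function $\varphi$, write $[\varphi]=\sum_i\varphi(\tilde\lambda_i)\tilde v_i\tilde v_i\trans$. Since $\sum_i\tilde v_i\tilde v_i\trans=B^{-1}$,
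\begin{equation}\label{eq:calc}
\norm{[\varphi]}\le2^L\max_i|\varphi(\tilde\lambda_i)|,\qquad\tr(B[\varphi])=\sum_i\varphi(\tilde\lambda_i).
\end{equation}
For $\zeta=x+\ii y$ with $y>0$, let $K_\zeta=(\tilde A-\zeta B)^{-1}=[1/(\lambda-\zeta)]$. Separating real and imaginary parts shows that
\[
F_\zeta=\begin{pmatrix}\tilde A-xB&yB\\yB&-(\tilde A-xB)\end{pmatrix}
\qquad\text{has inverse}\qquad
\begin{pmatrix}\re K_\zeta&\im K_\zeta\\\im K_\zeta&-\re K_\zeta\end{pmatrix}.
\]
If $x$ and $y$ are $O(L)$-bit numbers, then $F_\zeta$ is symmetric, has cost $z$, and satisfies $\norm{F_\zeta^{-1}}\le2^L/y$. So Theorem~\ref{thm:solver} applies to the real and imaginary parts of $K_\zeta$, after padding the other matrices with zeros. We will make $\Ot(1)$ calls to it. We set its parameter to a large multiple of $L$, so that the calls fail with total probability at most $2^{-2L}$ and contribute error at most $\delta/2$ to each quantity below.

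\emph{Step 3: locating the window.} Let $f$ be the filter of Lemma~\ref{lem:sign}. For a grid point $x$, let $\nu(x)$ be the number of $\tilde\lambda_i$ above $x$. Then
\[
\sum_ja_j\tr\big(B\re K_{x+\ii y_j}\big)=\sum_if(\tilde\lambda_i-x),
\]
and this is within $d2^{-p}$ of the integer $2\nu(x)-d$. So Theorem~\ref{thm:solver}(a) gives $\nu(x)$ exactly in time $\Ot(dz)$. With $O(L)$ steps of bisection we find grid points $x_-<x_+$ such that $\tilde\lambda_i\in(x_-,x_+)$ exactly when $i\in J$.

\emph{Step 4: sketching the projector.} Let $\chi(\lambda)=\frac12\big(f(\lambda-x_-)-f(\lambda-x_+)\big)$. On the spectrum, $\chi$ is within $2^{-p}$ of the indicator of the window. It has the form $\re\sum_lb_l/(\lambda-\zeta_l)$, with $O(p^2)$ real coefficients $b_l$ whose sum is zero. Hence $\lambda\chi(\lambda)=\re\sum_lb_l\zeta_l/(\lambda-\zeta_l)$, and
\[
[\chi]=\re\sum_lb_lK_{\zeta_l},\qquad[\lambda\chi]=\re\sum_lb_l\zeta_lK_{\zeta_l}.
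\]
By \eqref{eq:calc}, these matrices are within $2^{2L+1-p}$ of $V_JV_J\trans$ and $V_J\Lambda_JV_J\trans$.

Draw $\Omega$, and put $Z=V_J\trans\Omega$. Since $V_J\trans V_J\succeq V_J\trans BV_J=I$, Lemma~\ref{lem:sketch} gives $ZZ\trans\succeq I$. Also $\norm Z\le2^{O(L)}$. Split $\Omega$ into $\Ot(1)$ blocks of at most $k$ columns. Theorem~\ref{thm:solver}(b) and (c) then give matrices $\hat G_0,\hat G_1,\hat Y$ within $\delta$ of
\[
G_0=Z\trans Z,\qquad G_1=Z\trans\Lambda_JZ,\qquad Y=V_JZ .
\]
We symmetrize $\hat G_0$ and $\hat G_1$. They take time $\Ot(dz+\MM(d,k))$ to compute, and $\hat Y$ takes time $\Ot(dz+\MM(d,\sqrt{dk}))$.

\emph{Step 5: the small problem.} In this step $\approx$ means equality up to $2^{O(L)}\delta$ in norm. Apply Theorem~\ref{thm:dense} to $\hat G_0$, obtaining $U_0$ and $\Theta$ with $U_0^*U_0\approx I$ and $U_0^*G_0U_0\approx\Theta$. The matrix $G_0$ has $k$ eigenvalues that are at least $1$. So by Weyl's inequality, the $k$ largest entries of $\Theta$ are at least $1/2$. Divide the corresponding columns of $U_0$ by the square roots of these entries, round to accuracy $\delta$, and call the result $C$.

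Then $\norm C\le2$ and $(ZC)^*(ZC)\approx I$. As $ZC$ is square, $ZC\approx Q$ for a unitary matrix $Q$. Therefore
\[
C^*\hat G_1C\approx Q^*\Lambda_JQ,\qquad\hat YC\approx V_JQ .
\]
Apply Theorem~\ref{thm:dense} to $C^*\hat G_1C$, obtaining $U$ and $\mu_1\ge\cdots\ge\mu_k$. Weyl's inequality gives $\diag(\mu)\approx\Lambda_J$. Note that $\mu$ is computed without $\hat Y$.

It follows that $\Lambda_J(QU)\approx(QU)\Lambda_J$. The diagonal entries of $\Lambda_J$ are more than $g$ apart, so the off-diagonal entries of $QU$ are at most $2^{O(L)}\delta/g$ in magnitude. Since $QU$ is nearly unitary, it is within $2^{O(L)}\delta/g$ of a diagonal unitary matrix. Thus column $i$ of $\hat YCU$ is that close to a unit complex multiple of $\tilde v_{j+i}$.

Because $\norm{\tilde v_{j+i}}\ge1$, the largest entry of this column has magnitude at least $1/(2\sqrt d)$. Divide the column by the phase of that entry, take the real part, and round to accuracy $\delta$. For large $c_3$, the resulting vector $w_i$ satisfies
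\begin{equation}\label{eq:forward}
\min_{\pm}\norm{w_i\pm\tilde v_{j+i}}\le\eta,\qquad|\mu_i-\tilde\lambda_{j+i}|\le\eta .
\end{equation}
This step takes time $\Ot(\MM(d,k))$. Together with Steps 3 and 4, this proves both time bounds. The failure probabilities add up to less than $2^{-L}$, even over two windows.

\emph{Step 6: returning to $A$.} We have $\norm{\tilde v_i}\le2^{L/2}$, $|\tilde\lambda_i|\le2^{L+1}$ and $\norm{\tilde A-A}\le\eta$. So \eqref{eq:forward} shows that $W,\mu$ are $\epsilon'$-eigenpairs of $(A,B)$ with $|\mu_i-\lambda_{(j+i)}|\le\epsilon'$, where $\epsilon'=2^{O(L)}\eta$. For large $c_1$ this proves (a).

For (b), the two extreme windows together contain $k$ eigenvalues of largest magnitude. The pairs we keep approximate distinct eigenpairs of the single pencil $(\tilde A,B)$, so they are again $\epsilon'$-eigenpairs. Sorting does not increase the maximum difference between two lists. So after ordering by magnitude, $\big||\mu_i|-|\lambda_i|\big|\le\epsilon'$.

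Finally suppose $|\lambda_k|-|\lambda_{k+1}|\ge2^{-L}$. Then $|\lambda_l-\mu_i|\ge2^{-L-1}$ for all $i\le k<l$. We also have
\begin{equation}\label{eq:dk}
(\lambda_l-\mu_i)\,v_l\trans Bw_i=v_l\trans(Aw_i-\mu_iBw_i).
\end{equation}
Hence $V_\perp=[v_{k+1},\ldots,v_d]$ satisfies $\norm{V_\perp\trans BW}\le2^{O(L)}\epsilon'$. For large $c_1$ we conclude that
\[
\sin\theta(W,V)=\norm{V_\perp\trans BW(W\trans BW)^{-1/2}}\le2^{O(L)}\eta\le\epsilon .\qedhere
\]
\end{proof}

\subsection{CCA Setting}

\begin{proof}[Proof of Theorem~\ref{thm:cca}]
Since $B$ is nonsingular, $z\ge d$. The pair \eqref{eq:cca} has cost $z$ and satisfies the assumptions of Section~\ref{sec:prob} with $2L$ in place of $L$. Its nonzero eigenvalues are plus and minus the nonzero canonical correlations. Its $k$ largest eigenvalues in signed order are $\lambda_1,\ldots,\lambda_k$, with eigenvectors $V=\frac1{\sqrt2}\binom{\Phi}{\Psi}$.

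Apply Theorem~\ref{thm:topk}(a) with $j=0$ and accuracy $\epsilon'=2^{-cL}$, for a large constant $c$. Round $\sqrt2\,W$ to the same accuracy. Below, $\approx$ means equality up to $2^{O(L)}\epsilon'$, with an implied constant independent of $c$. Let $G_x=W_x\trans S_{xx}W_x$ and $G_y=W_y\trans S_{yy}W_y$. The guarantees of Theorem~\ref{thm:topk} read
\[
G_x+G_y\approx2I,\qquad S_{xy}W_y\approx S_{xx}W_x\Lambda,\qquad S_{xy}\trans W_x\approx S_{yy}W_y\Lambda .
\]
The last two relations give $G_x\Lambda\approx W_x\trans S_{xy}W_y\approx\Lambda G_y$. Substituting the first gives
\[
(G_x-I)\Lambda+\Lambda(G_x-I)\approx0 .
\]
The $(i,l)$ entry of the left side is $(\lambda_i+\lambda_l)(G_x-I)_{il}$, and $\lambda_i+\lambda_l\ge2^{-L}$. So $G_x\approx I$. It follows that $G_y\approx I$ and $W_x\trans S_{xy}W_y\approx\Lambda$.

Now suppose $\lambda_k-\lambda_{k+1}\ge2^{-L}$. All remaining eigenvalues of the pair are at most $\lambda_{k+1}$. So the argument of \eqref{eq:dk} gives $B^{1/2}(W-V\Gamma)\approx0$, where $\Gamma=V\trans BW$. Since $B$ is block diagonal,
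\[
S_{xx}^{1/2}(W_x-\Phi\Gamma)\approx0,\qquad S_{yy}^{1/2}(W_y-\Psi\Gamma)\approx0 .
\]
Together with $G_x\approx I$ and $G_y\approx I$, this bounds both sines by $2^{O(L)}\epsilon'$. For large $c$, every error is at most $\epsilon$.
\end{proof}

\end{document}
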